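# The Price of Memory in Perfect Sampling from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Fotakis, Kalavasis and Tzamos showed how to draw an exact sample from an unknown distribution on $n$ items using $\widetilde O(n^2/\lambda)$ random pairwise comparisons, where $\lambda$ is the Fiedler eigenvalue of the pair distribution. Their algorithm first learns and stores all $n$ weights. We determine how far their bound can be improved by samplers that have no room to do this.

On every bounded-degree comparison graph with nearly uniform pairs, the optimal number of comparisons with $s$ bits of memory is $\widetilde\Theta(\Phi/s)$ for $\log^2 n\lesssim s\le\sqrt n$, where $\Phi$ is an explicit packing parameter. On the path it is $\widetilde\Theta(n^3/s)$ all the way to $s=n$, and the lower bound holds even for approximate samplers. For an arbitrary known pair distribution, we give an exact sampler with $O(\log^2 n)$ bits and $n^{1+o(1)}/\lambda$ comparisons. For polylogarithmic memory, this is the best bound in terms of $n$ and $\lambda$, up to the factor $n^{o(1)}$.

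## 1 Introduction

Preference data often consist of pairwise comparisons. In the Bradley–Terry–Luce model, each item has an unknown weight and wins a comparison with probability proportional to that weight. Most work on this model estimates the weights. Fotakis, Kalavasis and Tzamos [FKT22] asked instead for one item drawn *exactly* in proportion to its weight.

They observed that Coupling from the Past [PW96] can take exponential time on this problem, even on a path. Their remedy is to learn every weight and use the estimates to flatten the Markov chain. They then asked whether the resulting bound is tight, pointing to the difficulty of arguing against all exact samplers, and whether their learning step can be avoided. We study both questions by limiting the sampler's memory. This prevents it from storing the weights and places no other restriction on its design.

**Problem Formulation.** We use the input model of [FKT22].

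**Definition 1 (Local Sampling Scheme).** Let $\mathcal D$ be a full-support distribution on $[n]$, and let $\mathcal Q$ be a distribution on pairs with support $\mathcal E$. A *comparison* is a pair $\{x,y\}\sim\mathcal Q$ together with a winner, which is $x$ with probability $\mathcal D(x)/(\mathcal D(x)+\mathcal D(y))$. Comparisons are independent.

**Definition 2 (Bounded Memory).** An *$s$-bit sampler* is a probabilistic automaton with at most $2^s$ states. It has a start state and halting states labelled by items. In a non-halting state, it reads one comparison and moves to a random state whose law depends on the current state and that comparison. The automaton may depend arbitrarily on $\mathcal Q$, but not on $\mathcal D$.

> **(Q):** *How many comparisons does an $s$-bit sampler need to output one item with law $\mathcal D$?*

**Conditions for Local Sampling Schemes.** The first two conditions come from [FKT22] and are in force throughout. We use the third only where stated.

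**Assumption 1.** The graph $([n],\mathcal E)$ is connected.

**Assumption 2.** The target is *balanced*: $\mathcal D(x)\le\phi\,\mathcal D(y)$ whenever $\{x,y\}\in\mathcal E$, for a constant $\phi>1$.

**Assumption 3.** The distribution $\mathcal Q$ is *sparse*: for a constant $\Delta$, all degrees are at most $\Delta$, and $1/(\Delta n)\le\mathcal Q(e)\le\Delta/n$ for every $e\in\mathcal E$.

A sampler is *perfect* if, for every balanced $\mathcal D$, it halts almost surely with output law $\mathcal D$. Let $N_s(\mathcal Q)$ be the infimum, over perfect $s$-bit samplers, of the worst-case expected number of comparisons on balanced targets.

**Contributions and Techniques.** For sparse schemes, the answer to (Q) is geometric.

**Definition 3 (Packing Parameter).** Give each edge the length $\ell_e=\mathcal Q(e)^{-1/2}$, and let $d$ be the shortest-path metric. Define
$$\Phi(\mathcal Q)=\max_{S\subseteq[n],\ |S|\ge2}\ |S|\cdot\min_{x\ne y\in S}d(x,y)^2 .$$

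For sparse $\mathcal Q$, this is of order $n\cdot\max Jr^2$, where the maximum is over sets of $J\ge2$ items that are pairwise at least $r$ hops apart.

**Informal Theorem 1.** *For every sparse $\mathcal Q$ and $\log^2n\lesssim s\le\sqrt n$, we have $N_s(\mathcal Q)=\widetilde\Theta(\Phi(\mathcal Q)/s)$. The lower bound holds for every $s$.*

| Graph, with $\mathcal Q$ uniform | Upper bound of [FKT22] | $N_s(\mathcal Q)$ | Tight for $s$ up to |
|---|---|---|---|
| Path | $n^5$ | $n^3/s$ | $n$ |
| Comb with $\sqrt n$ teeth of length $\sqrt n$ | $n^{9/2}$ | $n^{5/2}/s$ | $n$ |
| Square grid | $n^4$ | $n^2/s$ | $\sqrt n$ |
| Bounded-degree expander | $n^3$ | $n^2/s$ | $n$ |

*Table 1: Consequences of Theorem 10, up to logarithmic factors.*

On the path, $1/\lambda=\Theta(n^3)$. Thus the factor $1/\lambda$, which [FKT22] expected to be unavoidable, is necessary there with polylogarithmic memory, and each doubling of the memory halves it. Our second result covers all pair distributions.

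**Informal Theorem 2.** *For every $\mathcal Q$, some perfect sampler uses $O(\log^2n)$ bits and $n^{1+o(1)}/\lambda$ comparisons. For every feasible value of $\lambda$, some $\mathcal Q$ requires $\Omega(n/(s\lambda))$ comparisons for all $s\le n/4$.*

So, when $\mathcal Q$ is known, the bound of [FKT22] improves by a factor $n^{1-o(1)}$ while the memory drops exponentially. With that memory, no further polynomial improvement is possible.

**Technical Overview.** For the main lower bound, take $J$ disjoint balls of radius about $r$. If the log-weights rise towards the center of one ball with slope about $(\log n)/r$, that ball carries almost all the mass. The sampler must therefore test every ball for a slope.

An ordinary slope can be detected by one counter that adds up wins in the uphill direction. We defeat such counters by adding small random fluctuations to the weights and correlating the slope with them. The bias of every edge then stays the same on average, to first order. We show that $n$ comparisons give an $s$-bit sampler only $\widetilde O(s/r^2)$ information about the slopes, *summed over all balls*.

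For the upper bounds, we count wins on the edges of a spanning tree. A binomial identity turns these counts into an exact sample. The identity allows any monotone normalizer, so it survives rounding and can be evaluated in one pass. Dense graphs need a further step, because waiting for a prescribed edge takes too long.

### 1.1 Related Work

**Exact Sampling.** The closest work is [FKT22], and we know of no published improvement of its bound. Our tree identity extends the three-item example in a footnote of that paper. It belongs to the tradition of Bernoulli races and polynomial factories [DHKN17, NPS21]. Mossel and Peres [MP05] related finite automata to rational functions, a fact we use in Theorem 4. Draper and Saad [DS26] prove space lower bounds for a different task, entropy-efficient sampling from known distributions.

**Learning from Pairwise Comparisons.** Estimation error on general graphs has been studied through spectral quantities and effective resistance; see [SBB+16, HOS19, Che23, YM26]. These works do not restrict memory.

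**Inference with Limited Memory.** The closest lower bound is a recent one for entropy estimation [Ent26], which addresses a conjecture of [AMNW22]. It shows that roughly $k/(s\varepsilon^2)$ samples are needed for accuracy $\varepsilon$ on $k$ symbols. That proof also compares priors that agree on the law of one sample, and also marks part of the data as fair. On a path the edges are independent coins, and our $n^3/s$ is the counterpart of that rate at $k=n$ and $\varepsilon=1/n$. General graphs bring two further difficulties: cycles constrain the edge biases, and many balls must share the same $s$ bits.

Sharing information among many possible locations is the theme of [Sha14, BGM+16]. Reducing a local problem to independence by revealing common randomness appears in [HLPS19]. Inequalities like Fact 1 are standard in this area [DGKR19]. The block-counting argument of Theorem 4 follows [BC82].

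### 1.2 Notation

We write $\lambda=\lambda(\mathbf Q)$ for the second smallest eigenvalue of the Laplacian $\mathbf Q$, defined by $f^\top\mathbf Qf=\sum_{\{x,y\}\in\mathcal E}\mathcal Q(x,y)(f(x)-f(y))^2$. The diameter of $d$ is $\rho$, and $\mathrm{hop}$ is the unweighted graph distance. Throughout, $n$ is sufficiently large, $s$ is a positive integer and $\log$ has base 2. Constants may depend on $\phi$ and, under Assumption 3, on $\Delta$. Tildes hide powers of $\log n$.

## 2 A Lower Bound using Coverage

We begin with a simple bound. A perfect sampler with finite memory must be certain that it has seen almost every item. The proof is in Appendix A.

**Theorem 4 (Coverage).** *Let $A$ be a set of items, each of which lies in a random pair with probability at most $q$. On every target, a perfect $s$-bit sampler reads at least $(n-1)/2$ comparisons. In expectation, it reads at least*
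$$\left\lfloor\frac1{25q}\right\rfloor\left(\frac{|A|-1}{s+1}-1\right).$$

For sparse $\mathcal Q$, taking $A=[n]$ and $q=\Delta^2/n$ gives $N_s(\mathcal Q)=\Omega(n+n^2/s)$. This bound ignores the shape of the graph, and on the path it is too small by a factor of $n$.

## 3 Improving the Lower Bound using Hidden Slopes

**Theorem 5 (Hidden Slopes).** *Let $\mathcal Q$ be sparse. Suppose that $J\ge2$ items are pairwise at least $r$ hops apart, where $Jr^2\ge C_0n\log^{10}n$ for a sufficiently large constant $C_0$. Consider an $s$-bit sampler whose output is within total variation distance $1/10$ of every balanced target. On some balanced target, its expected number $N$ of comparisons satisfies*
$$N+n=\Omega\left(\frac{nJr^2}{s\log^8n}\right).$$

**The Hard Instances.** Let $c_1,\dots,c_J$ be the given items, and let $\mathcal B_j=\{x:\mathrm{hop}(x,c_j)<r/2\}$. These balls are disjoint and each has at least $r/2$ items. Hence $Jr\le2n$, and so $r\ge\log^{10}n$. Keep only the $\lfloor J/2\rfloor$ smallest balls. Each has at most $\min\{n/2,2n/J\}$ items. From now on $j$ ranges over these balls, and $\mathcal E_j$ is the set of edges inside $\mathcal B_j$.

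Set $K=\lceil50\log n\rceil$ and $\delta=c_0/K$, where $c_0>0$ is a small constant. Set $\beta=\frac14\tanh^2\delta$ and $\alpha=\frac12-\beta$. For uniformly random $\xi\in\{\pm1\}^n$, define
$$f_j(x)=\frac{12\ln n}{r}\Big(\frac r4-\mathrm{hop}(x,c_j)\Big)_+,\qquad 
h_j(x)=f_j(x)-\frac{\alpha}{2\beta}\sum_{u\sim x}\big(f_j(x)-f_j(u)\big)\xi_x\xi_u .$$
The null target and the $j$-th alternative are
$$\mathcal D_\xi(x)\propto e^{\delta\xi_x},\qquad \mathcal D^j_\xi(x)\propto e^{\delta\xi_x+h_j(x)} .$$

Orient each edge and record its outcomes as $\pm1$. Let $b_e(\xi)$ be the mean outcome under $\mathcal D_\xi$. For $e\in\mathcal E_j$, let $b_e(\xi)+v_e(\xi)$ be the mean outcome under $\mathcal D_\xi^j$. Edges outside $\mathcal E_j$ have the same mean under both targets. Call $e$ *active* if $v_e$ is not identically zero. Let $W_e$ consist of the endpoints of $e$ and their neighbors, and let $F_e$ be the set of edges that meet $W_e$.

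**Lemma 6 (Properties of the Instances).** *There is $\eta=\Theta(K^3/r)$ such that, for every $j$:*

1. *$|\mathcal E_j|\eta^2\le K^{-4}$.*
2. *Both targets are balanced, $\mathcal D_\xi(\mathcal B_j)\le0.51$ and $\mathcal D^j_\xi(\mathcal B_j)\ge0.99$.*
3. *For active $e\in\mathcal E_j$, we have $F_e\subseteq\mathcal E_j$, and $v_e$ depends only on the signs in $W_e$.*
4. *$|b_e|\le\delta$, $|v_e|\le\eta$ and $|\mathbb E_\xi v_e|\le\eta^2$.*

*Proof.* We have $\alpha/\beta=O(K^2)$, and $f_j$ changes by $O(K/r)$ along an edge. Choose $\eta=\Theta(K^3/r)$ to bound both $|h_j-f_j|$ and the change of $h_j$ along an edge. Item 1 follows from $|\mathcal E_j|\le\Delta n/J$ and the hypothesis on $Jr^2$. In particular, $\eta\le K^{-2}$. Item 2 follows from $\delta,\eta=o(1)$ and $f_j(c_j)=3\ln n$. Item 3 holds because $h_j(x)$ involves only $x$ and its neighbors, and vanishes more than $r/4+1$ hops from $c_j$.

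For item 4, a log-weight difference $z$ gives mean outcome $\tanh(z/2)$. This yields the first two bounds. For $e=(x,y)$, the derivative of this function at $z=\delta(\xi_x-\xi_y)$ is exactly $\alpha+\beta\xi_x\xi_y$. Moreover,
$$\mathbb E\big[(\alpha+\beta\xi_x\xi_y)h_j(x)\big]=\frac\alpha2\big(f_j(x)+f_j(y)\big),$$
which is symmetric in $x$ and $y$. So the first-order term $(\alpha+\beta\xi_x\xi_y)(h_j(x)-h_j(y))$ of $v_e$ has mean zero. The Taylor remainder is at most $\eta^2$. ∎

**One Block.** Make the halting states absorbing, and cut the input into blocks of $n$ comparisons. We generate a block as follows. Every edge $a$ receives a *table* $X_{a,1},\dots,X_{a,K}$ of independent outcomes. The pairs $\mathbf a=(a_1,\dots,a_n)$ are drawn independently of the tables, and the $k$-th occurrence of $a$ reads $X_{a,k}$. Occurrences after the $K$-th read $+1$. This last rule affects a block with probability at most $\Delta n(e\Delta/K)^K=n^{-\omega(1)}$.

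**Lemma 7 (Information in One Block).** *Let the state $M$ have any joint law with the uniform vector $\xi$. Run one fresh block from $M$, reaching $M'$. Let $P$ and $P^j$ be the laws of $(\xi,M,\mathbf a,M')$ when the tables come from $\mathcal D_\xi$ and $\mathcal D^j_\xi$, respectively. Then*
$$\sum_j\chi^2(P^j\,\|\,P)=O(K^2\eta^2s).$$

The observer in this lemma knows $\xi$, which makes successive blocks a Markov chain. We prove the lemma in Appendix B.

*Proof of Theorem 5.* Let $N$ be the largest expected number of comparisons on a target $\mathcal D_\xi$. Since $nJr^2\le2n^3$, we may assume $N\le n^4$. Run $T=\lceil100N/n\rceil$ blocks. Record $\xi$, all pairs, and the states between blocks. Let $\mathbb P$ and $\mathbb P^j$ be the laws of this record under the null and the $j$-th alternative.

The likelihood ratio is $\prod_{t\le T}(1+R_{j,t})$, where $1+R_{j,t}$ is the ratio of the transition probabilities in block $t$. Under $\mathbb P$, the $R_{j,t}$ are martingale differences. Apply Lemma 7 to each block, with $(\xi,M)$ distributed as under $\mathbb P$. Then some $j$ satisfies
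$$\gamma:=\sum_t\mathbb E R_{j,t}^2=O(TK^2\eta^2s/J).$$

Suppose that $\gamma\le10^{-6}$. By the inequalities of Chebyshev and Markov, with $\mathbb P$-probability at least $0.98$ we have $|\sum_tR_{j,t}|\le0.01$ and $\sum_tR_{j,t}^2\le0.01$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the likelihood ratio is then at least $0.98$.

Let $\mathcal A$ be the event that the sampler halts within $T$ blocks with an output outside $\mathcal B_j$. Correctness under the null gives $\mathbb P(\mathcal A)\ge0.49-0.1-0.01-o(1)$. Hence $\mathbb P^j(\mathcal A)>0.3$. Correctness under the alternative gives $\mathbb P^j(\mathcal A)\le0.11+o(1)$, a contradiction. Therefore $\gamma>10^{-6}$ and $T=\Omega(Jr^2/(sK^8))$. ∎

## 4 Matching the Lower Bounds using Spanning Trees

Both of our samplers are built on the following structure, which depends only on $\mathcal Q$.

**Definition 8 (Ladder).** A *ladder* is a sequence of sets $[n]=Z_0,Z_1,\dots,Z_m$, with $|Z_m|=1$ and $m=O(\log n)$. Each step $i$ has one of two types.

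- In a *metric step* of radius $r_i$, every item of $Z_i$ is within distance $r_i$ of $Z_{i+1}$.
- In a *free step*, every item of $Z_i\setminus Z_{i+1}$ is assigned an item of $Z_{i+1}$.

The *cost* of the ladder is $\Lambda=\sum|Z_i|r_i^2$, summed over the metric steps.

A ladder defines a tree on $[n]$. Start from the root $Z_m$ and process $i=m-1,\dots,0$. In a metric step, join $Z_i$ to the current tree along a shortest-path forest rooted at that tree's vertices. Call these edges *measured*. They have total length at most $|Z_i|r_i$, and they contribute length at most $r_i$ to any path to the root. In a free step, attach each item of $Z_i$ that is not yet in the tree to its assigned item by a *free* edge.

Name each measured edge by its lower endpoint $y$, and write $\bar y$ for the parent of $y$. Let $\mathrm{path}(x)$ be the set of measured edges between $x$ and the root, and set
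$$\omega(x)=\prod_{y\in\mathrm{path}(x)}\frac{\mathcal D(y)}{\mathcal D(\bar y)} .$$
If there are no free edges, then $\omega\propto\mathcal D$.

**Proposition 9 (Tree Sampler).** *For a ladder of cost $\Lambda$ and $s\ge C\log^2n$, there is an $s$-bit sampler whose output law is exactly proportional to $\omega$ for every full-support $\mathcal D$. On balanced targets it reads $O(\Lambda\log^3n/s+\tau)$ comparisons in expectation, where*
$$\tau=O\big(\log n\cdot\min\{\Lambda,\ \max_ir_i\cdot\max_e\ell_e\}\big).$$

For a measured edge $y$ from step $i$, set $k_y=\lceil C\log n\cdot\min\{r_i/\ell_y,n\}\rceil$. For a vector $\mathbf j$ of win counts, define
$$a_y(j)=\frac{j}{k_y+1-j},\qquad \widehat\omega_x(\mathbf j)=\prod_{y\in\mathrm{path}(x)}a_y(j_y).$$
Let $W(\mathbf j)$ be the value of $\sum_x\widehat\omega_x(\mathbf j)$ computed with upward rounding. Appendix C specifies the rounding and proves the proposition.

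> **Algorithm 1 (Tree Sampler).** Repeat until an item is accepted:
> 1. For each measured edge $y$, observe $k_y$ comparisons of $\{y,\bar y\}$. Let $j_y$ be the number that $y$ wins.
> 2. Propose $x$ with probability $\widehat\omega_x(\mathbf j)/W(\mathbf j)$. With the remaining probability, propose nothing.
> 3. Let $\mathbf j^x=\mathbf j+\mathbf 1-\mathbf 1_{\mathrm{path}(x)}$. Accept $x$ with probability $W(\mathbf j)/W(\mathbf j^x)$.

**Theorem 10 (Sparse Schemes).** *Let $\mathcal Q$ be sparse and $\Phi=\Phi(\mathcal Q)$. Then*
$$\Omega\left(\frac{\Phi}{s\log^{10}n}\right)\le N_s(\mathcal Q)\le O\left(\frac{\Phi\log^4n}{s}+\rho\sqrt n\log n\right).$$
*The lower bound holds for all $s$, and the upper bound for $s\ge C\log^2n$. They match up to logarithmic factors when $s=\widetilde O(\Phi/(\rho\sqrt n))$, and in particular when $s\le\sqrt n$.*

*Proof.* Let a set attaining $\Phi$ have size $J$ and minimum hop distance $r$. Then $\Phi\le\Delta nJr^2$. If $Jr^2<C_0n\log^{10}n$, the lower bound follows from Theorem 4. Otherwise it follows from Theorem 5, together with $N\ge(n-1)/2$.

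For the upper bound, take $m=\lceil\log n\rceil+1$ and $r_i=2^{i+1-m}\rho$. Let $Z_{i+1}$ be a maximal subset of $[n]$ with pairwise distances greater than $r_i$. This is a ladder with only metric steps. We have $|Z_0|r_0^2\le\rho^2\le\Phi$, and $|Z_i|r_i^2\le4\Phi$ for $1\le i<m$. So $\Lambda=O(\Phi\log n)$, and Proposition 9 applies with $\ell_e=O(\sqrt n)$. Finally, $\Phi=\Omega(\max\{n^2,\rho^2\})=\Omega(n\rho)$, which gives the last claim. ∎

**Theorem 11 (General Schemes).** *For every $\mathcal Q$ and $s\ge C\log^2n$,*
$$N_s(\mathcal Q)\le\frac{n}{\lambda(\mathbf Q)}\cdot\exp\big(O(\log^{3/4}n)\big).$$
*Conversely, for every $0<\lambda\le2/(n-1)$, some $\mathcal Q$ has $\lambda(\mathbf Q)=\lambda$ and $N_s(\mathcal Q)=\Omega(n/(s\lambda))$ for all $s\le n/4$.*

Since $\operatorname{tr}\mathbf Q=2$, this range contains every feasible $\lambda$. The proof is in Appendix D. The theorem also shows that sparsity cannot be dropped from Theorem 10: the uniform complete graph has $\Phi=\Theta(n^3)$, yet $n^{2+o(1)}$ comparisons suffice.

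## 5 Conclusion

Exact sampling from comparisons does not require storing the weights, and on sparse graphs memory and comparisons trade off at the rate $\Phi$. Our samplers are designed for a known $\mathcal Q$, and our lower bounds do not apply to unbounded memory. We leave two questions. What is the tradeoff on a general sparse graph beyond $s=\Phi/(\rho\sqrt n)$? Can the factor $n^{o(1)}$ in Theorem 11 be made polylogarithmic?

## A The Proof of Theorem 4 (Coverage)

We first show that the sampler is exact on *all* full-support targets. The set of transitions with positive probability does not depend on $\mathcal D$. Delete the unreachable states. The sampler halts almost surely on the uniform target, so every remaining state can reach a halting state. Its output probabilities therefore solve a nonsingular linear system with coefficients rational in $\mathcal D$. These rational functions equal $\mathcal D(x)$ near the uniform distribution, and hence everywhere.

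For a state $m$, let $\kappa(m)$ be the set of items that appear in every input leading to $m$ with positive probability. This set is empty for the start state. For a halting state labelled $x$, it contains every $y\ne x$. Otherwise, some finite input avoiding $y$ would produce $x$. The probability of that input is unchanged when we increase the weight of $y$ and renormalize, whereas $\mathcal D(x)\to0$. This proves the first claim.

Cut the input into blocks of $L=\lfloor1/(25q)\rfloor$ comparisons, assuming $L\ge1$. If a block leads from $m$ to $m'$, every item of $\kappa(m')\setminus\kappa(m)$ appears in it. A fixed set of $k$ items of $A$ appears only if at least $h=\lceil k/2\rceil$ pairs meet it. This has probability at most
$$\binom Lh(kq)^h\le(2eLq)^h\le2^{-k}.$$
By a union bound over $m'$, the gain $|A\cap\kappa(m')\setminus\kappa(m)|$ is at least $k$ with conditional probability at most $2^{s-k}$. Its conditional mean is thus at most $s+1$. The gains sum to at least $|A|-1$ by the time the sampler halts. So the expected number of blocks begun is at least $(|A|-1)/(s+1)$, and all but the last are read in full. ∎

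## B The Proof of Lemma 7 (Information in One Block)

**Fact 1.** *Let $Z_i$ be independent centered variables with $|Z_i|\le u$, and let $M$ take at most $2^s$ values. Then $\sum_i\mathbb E\big[\mathbb E[Z_i\mid M]^2\big]\le2u^2s$.*

Indeed, Pinsker's inequality bounds the $i$-th term by $2u^2I(Z_i;M)$, and independence gives $\sum_iI(Z_i;M)\le H(M)\le s$.

By duality, it suffices to prove
$$\sum_j\big(\mathbb E_{P^j}g_j-\mathbb E_Pg_j\big)=O(K\eta\sqrt s)$$
for all functions $g_j$ of $(\xi,M,\mathbf a,M')$ with $\sum_j\mathbb E_Pg_j^2\le1$. Unmarked expectations and $L^2$ norms below are taken under $P$.

**Step 1: Interpolation.** For $\theta\in[0,1]$, let $P^{j,\theta}$ use the means $b_a+\theta v_a$ on $\mathcal E_j$ and $b_a$ elsewhere. Relative to uniform signs, the table of $a\in\mathcal E_j$ has density
$$\pi_a^\theta=\prod_{k\le K}\big(1+(b_a+\theta v_a)X_{a,k}\big).$$
By the product rule, $\frac{d}{d\theta}\mathbb E_{P^{j,\theta}}g_j$ has one term for each active $e\in\mathcal E_j$. Color the active edges with $O(1)$ colors so that edges of the same color have disjoint sets $F_e$. Their sets $W_e$ are then disjoint too. It suffices to bound the contribution of one color class $\mathcal C$ at one value of $\theta$.

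For $e\in\mathcal C$, define
$$\Pi_e^\theta=\prod_{a\in F_e}\pi^\theta_a,\qquad H_e=\frac{d\pi_e^\theta}{d\theta}\prod_{a\in F_e\setminus\{e\}}\pi_a^\theta .$$
For small enough $c_0$, all the densities $\pi_a^\theta$ and $\Pi_e^\theta$ lie in $[3/4,5/4]$. Expanding $H_e$ as a multilinear polynomial in the table entries gives
$$H_e=v_eU_e+\psi_e,\qquad U_e=\sum_{k\le K}X_{e,k},$$
where $\psi_e$ has no terms of degree 0 or 1. Both $|H_e|$ and $|\psi_e|$ are $O(K\eta)$.

**Step 2: Blank Tables.** Declare each $e\in\mathcal C$ *blank* independently with probability $1/2$. If $e$ is blank, fill the tables of $F_e$ with uniform signs. Otherwise draw them with density $2\Pi_e-1$, where $\Pi_e$ is their intended density under the law in question. This leaves the law of the tables unchanged.

Let $\Omega$ consist of the set of blank edges, all tables outside $\bigcup_{e\text{ blank}}F_e$, and all signs $\xi_x$ outside $\bigcup_{e\text{ blank}}W_e$. A table outside $F_e$ has a null law that does not involve the signs in $W_e$. So, under $P$ and given $\Omega$:

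- (a) the unrevealed signs are independent and uniform;
- (b) the unrevealed tables are uniform and independent of $(\xi,M,\mathbf a)$.

Let $\Gamma_j=dP^{j,\theta}/dP$ on this enlarged space. It is a function of $(\Omega,\xi)$. Given $\xi$, it is a product of at most $|\mathcal E_j|$ independent factors, each with mean one and equal to $1+O(K\eta)$. By $1+u\le e^u$, Hoeffding's lemma and Lemma 6,
$$\mathbb E\,\Gamma_j^K\le\exp\big(O(|\mathcal E_j|K^4\eta^2)\big)=O(1).$$
Hence $\mathbb E[\Gamma_j^2\mathbf 1\{\Gamma_j>2\}]=O(2^{-K})=O(n^{-50})$.

The derivative term of $e$ integrates $g_j$ with $\Pi_e^\theta$ replaced by $H_e$. It therefore equals $2\,\mathbb E[g_j\Gamma_jH_e\mathbf 1\{e\text{ blank}\}]$. Let $\mathcal C_j$ be the set of blank edges in $\mathcal C\cap\mathcal E_j$. Put $S_j=\sum_{e\in\mathcal C_j}H_e$ and $\mathcal G=\sigma(\Omega,\xi,M,\mathbf a,M')$. Since $|S_j|=O(nK\eta)$, Cauchy–Schwarz gives
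$$\Big(\sum_j\mathbb E[g_j\Gamma_jS_j]\Big)^2\le\sum_j\big\|\Gamma_j\,\mathbb E[S_j\mid\mathcal G]\big\|^2\le4\sum_j\big\|\mathbb E[S_j\mid\mathcal G]\big\|^2+O(K^2\eta^2).$$
The next two claims complete the proof.

**Claim 1 (Linear Terms).** $\sum_j\big\|\mathbb E[\sum_{e\in\mathcal C_j}v_eU_e\mid\mathcal G]\big\|^2=O(K^2\eta^2s)$.

*Proof.* Condition on $\Omega$ and $\mathbf a$. For each state $m$, run the block from $m$ with uniform unrevealed tables, and let $u_e^m$ be the conditional mean of $U_e$ given the final state. Define a matrix on the blank edges by $A^m_{ee'}=\mathbb E[u^m_eu^m_{e'}]$ if $e$ and $e'$ lie in the same ball, and $A^m_{ee'}=0$ otherwise. This matrix does not depend on the unrevealed signs. By (b), the quantity to bound is
$$\mathbb E[v^\top A^Mv]\le\mathbb E\max_mv^\top A^mv .$$
The $U_e$ are independent and centered, with variance $K$. So $0\preceq A^m\preceq KI$, and Fact 1 gives $\operatorname{tr}A^m\le2K^2s$.

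Write $v=\bar v+\tilde v$, where $\bar v$ is the mean. By (a), Lemma 6 and the block structure of $A^m$,
$$\bar v^\top A^m\bar v\le\max_j|\mathcal E_j|\,\eta^4\operatorname{tr}A^m\le2K^2\eta^2s .$$
By (a), the $\tilde v_e$ are independent and centered, and each lies in an interval of length $2\eta$. Let $\zeta$ be a standard Gaussian vector and $t=1/(4K\eta^2)$. Hoeffding's lemma gives
$$\mathbb E e^{t\tilde v^\top A^m\tilde v}=\mathbb E e^{\sqrt{2t}\,\zeta^\top(A^m)^{1/2}\tilde v}\le\mathbb E e^{t\eta^2\zeta^\top A^m\zeta}\le e^{2t\eta^2\operatorname{tr}A^m}.$$
Summing over the states and applying Jensen's inequality yields $\mathbb E\max_m\tilde v^\top A^m\tilde v\le s/t+4K^2\eta^2s$. Finally, $v^\top A^mv\le2\bar v^\top A^m\bar v+2\tilde v^\top A^m\tilde v$. ∎

**Claim 2 (Higher Terms).** $\sum_j\big\|\mathbb E[\sum_{e\in\mathcal C_j}\psi_e\mid\mathcal G]\big\|^2=O(K^2\eta^2s)$.

*Proof.* Condition on $(\Omega,\xi,M)$, so that each $\psi_e$ is a fixed function of uniform tables. Let $Y_t$ and $M_t$ be the outcome and the state at step $t$. Let $\mathcal H_t$ be the history of pairs, outcomes and states up to that step.

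For $a\in F_e$ with $e$ blank, set $z_t(a)=\mathbb E[\psi_eX_{a,k}\mid\mathcal H_{t-1}]$, where $X_{a,k}$ is the first unread entry of the table of $a$. Set $z_t(a)=0$ if that table is exhausted, and for all other edges. Revealing the entries one at a time gives
$$\mathbb E\Big[\sum_{e\in\mathcal C_j}\psi_e\,\Big|\,\mathcal H_n\Big]=\sum_{t\le n}z_t(a_t)\,Y_t\,\mathbf 1\{a_t\in\mathcal E_j\}.$$

Let $\bar z_t(a)=\mathbb E[z_t(a)\mid a_{<t},M_{t-1}]$. Given $(a_{<t},M_{t-1})$, the triple $(a_{\ge t},Y_t,M')$ is independent of $\mathcal H_{t-1}$. Replacing $z_t$ by $\bar z_t$ therefore does not change the conditional mean of the right side given $(\mathbf a,M')$. After this replacement the summands are still martingale differences. So the quantity to bound is at most
$$\sum_{t\le n}\sum_a\mathcal Q(a)\,\mathbb E\big[\bar z_t(a)^2\big].$$

Fix $a_{<t}$. For $a\in F_e$, the variable $z_t(a)$ depends only on the tables of $F_e$ and has size $O(K\eta)$. It is centered, because $\psi_e$ has no linear term. Apply Fact 1 to $M_{t-1}$, taking one edge from each blank $F_e$ at a time. Since $|F_e|=O(1)$, this gives $\sum_a\mathbb E[\bar z_t(a)^2]=O(K^2\eta^2s)$. The claim follows from $\mathcal Q(a)\le\Delta/n$. ∎

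## C The Proof of Proposition 9 (Tree Sampler)

The sum $\sum_x\widehat\omega_x(\mathbf j)$ is the value at the root of the recursion
$$V_x=1+\sum_{y\text{ child of }x}a_y(j_y)V_y,$$
where the factor $a_y$ is omitted on free edges. Write this as a formula with one leaf for each item and fewer than $2n$ gates. Each gate either adds two values or scales one value by some $a_y(j_y)$.

Define $W(\mathbf j)$ by rounding the result of every gate up to $\lceil\log n\rceil+2$ significant bits. Set $a_y(k_y+1)=\infty$, and let every operation involving $\infty$ return $\infty$. Then $W$ is nondecreasing in each coordinate. When all $j_y\le k_y$,
$$1\le\sum_x\widehat\omega_x(\mathbf j)\le W(\mathbf j)\le e^2\sum_x\widehat\omega_x(\mathbf j).$$
So Steps 2 and 3 of Algorithm 1 use valid probabilities.

**Claim 3 (Exactness).** *A round accepts $x$ with positive probability proportional to $\omega(x)$.*

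*Proof.* Let $p$ be the product binomial law of the counts. Given $\mathbf j$, the item $x$ is accepted with probability $\widehat\omega_x(\mathbf j)/W(\mathbf j^x)$. This vanishes unless $\mathbf j=\mathbf i+\mathbf 1_{\mathrm{path}(x)}$ for some $\mathbf i\in\prod_y\{0,\dots,k_y-1\}$. Increasing one count from $i$ to $i+1$ multiplies $p$ by
$$\frac{k_y-i}{i+1}\cdot\frac{\mathcal D(y)}{\mathcal D(\bar y)}=\frac1{a_y(i+1)}\cdot\frac{\mathcal D(y)}{\mathcal D(\bar y)} .$$
Hence $p(\mathbf j)\widehat\omega_x(\mathbf j)=p(\mathbf i)\omega(x)$. Also $\mathbf j^x=\mathbf i+\mathbf 1$. The acceptance probability is therefore $\omega(x)\sum_{\mathbf i}p(\mathbf i)/W(\mathbf i+\mathbf 1)$, and the sum does not depend on $x$. ∎

**Claim 4 (Acceptance).** *On a balanced target, a round succeeds with probability $\Omega(1)$.*

*Proof.* We have $k_y\ge C\log n$, and $\sum_{y\in\mathrm{path}(x)}1/k_y\le(m+1)/(C\log n)=O(1)$ for every $x$. By a Chernoff bound, with probability at least $1/2$ all $j_y$ and $k_y-j_y$ are at least $k_y/(2+2\phi)$. In that case
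$$\frac{a_y(j_y+1)}{a_y(j_y)}=\Big(1+\frac1{j_y}\Big)\Big(1+\frac1{k_y-j_y}\Big)=e^{O(1/k_y)} .$$
So $W(\mathbf j^x)\le W(\mathbf j+\mathbf 1)=O\big(\sum_{x'}\widehat\omega_{x'}(\mathbf j)\big)$ for every $x$. ∎

**Claim 5 (Memory).** *Steps 2 and 3 can be carried out with $O(\log^2n)$ bits, reading each count once in a fixed order.*

*Proof.* For each subformula, keep a candidate leaf $x$, possibly absent, and the rounded values $V$, $V^+$ and $V^x$ of the subformula at $\mathbf j$, $\mathbf j+\mathbf 1$ and $\mathbf j^x$. The values $V$ and $V^+$ are computed directly, and a leaf is its own candidate.

- At a scaling gate with input value $V_1$, keep the candidate with probability $a_y(j_y)V_1/V$. Obtain $V^x$ by rounding $a_y(j_y)V_1^x$.
- At an addition gate, take the candidate of input $i\in\{1,2\}$ with probability $V_i/V$. Obtain $V^x$ by rounding $V_i^x+V_{3-i}^+$.

If $V=0$, there is no candidate. By induction, $V\cdot\Pr[\text{candidate}=x]$ is the product of the scaling factors between $x$ and the current gate. At the root this is Step 2, and $V/V^x$ is the probability needed in Step 3.

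Finite nonzero values lie between $n^{-O(n)}$ and $n^{O(n)}$, so each record takes $O(\log n)$ bits. Evaluating the larger input of each gate first keeps only $O(\log n)$ records alive [SU70]. ∎

It remains to collect the counts. Put $\tau_y=k_y\ell_y^2$ and $\tau=\max_y\tau_y$. An edge from step $i$ has $\tau_y=O(r_i\ell_y\log n)$. Hence $\sum_y\tau_y=O(\Lambda\log n)$, and $\tau$ satisfies the stated bound.

For $u<\lceil\log n\rceil$, let class $u$ contain the edges with $2^{-u-1}\tau<\tau_y\le2^{-u}\tau$. Put the remaining edges in class $\lceil\log n\rceil$. Each class has a buffer holding the counts of its next $b=\Theta(s/\log^2n)$ edges in the order of Claim 5. When a count is needed from an empty buffer, refill that buffer by watching its next $b$ edges simultaneously. The timing depends only on the pairs, so the counts are independent binomials.

By a Chernoff bound, $2\lceil2^{-u}\tau\rceil$ comparisons complete a refill of class $u$ with probability at least $1/2$. If the class has $n_u$ edges, a round has expected cost
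$$O\Big(\sum_u(n_u/b+1)2^{-u}\tau\Big)=O\Big(\frac1b\sum_y\tau_y+\tau\Big).$$
Claim 4 and Wald's identity finish the proof. ∎

## D The Proof of Theorem 11 (General Schemes)

For the lower bound, let $\mathcal Q$ draw a uniformly random pair with probability $\lambda(n-1)/2$, and the pair $\{1,2\}$ otherwise. On $\mathbf 1^\perp$, its Laplacian is $\lambda I$ plus a positive semidefinite matrix of rank at most one. So $\lambda(\mathbf Q)=\lambda$. Now apply Theorem 4 with $A=\{3,\dots,n\}$ and $q=\lambda$.

For the upper bound, put $t=\lceil\log^{1/4}n\rceil$ and $B=n^{1/t}$. Note that $B$ exceeds every fixed power of $\log n$. We build a ladder with cost $B^{O(1)}n/\lambda$ and at most $t$ free steps. We then restore the ratios missing on the free edges by rejection sampling.

### D.1 The Ladder

Fix $1\le V\le n/2$. For a power of two $w\ge B^2V$, call an item a *port of width $w$* if at least $w$ of its edges have probability at least $q_w=\lambda/(B^2w)$. Set $\ell=B^2\sqrt{V/\lambda}$ and $R=2\lceil\log n\rceil\ell$.

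**Claim 6.** *Every closed ball of radius $R$ contains a port or more than $V$ items.*

*Proof.* Suppose that the ball around $x$ contains neither. Call an edge *light* if its probability is less than $\ell^{-2}=\lambda/(B^4V)$. At an item that is not a port, sort the light edges by decreasing probability. The first $2B^2V$ have total probability at most $2\lambda/B^2$. For each power of two $w\ge B^2V$, those with rank in $[w,2w)$ have total probability at most $wq_w=\lambda/B^2$. So the light edges at this item have total probability $O(\lambda\log n/B^2)$.

Let $A_i$ be the ball of radius $i\ell$ around $x$. Some $i\le2\lceil\log n\rceil-2$ has $|A_{i+2}|\le2|A_i|$. Define $f=\min\{1,(i+1-d(x,\cdot)/\ell)_+\}$, which is 1 on $A_i$ and is supported in $A_{i+1}$.

Edges that meet the support and are not light lie inside $A_{i+2}$. There are at most $2|A_i|V$ of them, and each contributes at most $\ell^{-2}$ to $f^\top\mathbf Qf$. The light edges contribute $O(|A_i|\lambda\log n/B^2)$. Thus $f^\top\mathbf Qf=o(\lambda|A_i|)$. But $f$ vanishes on at least half the items, so its projection on $\mathbf 1^\perp$ has squared norm at least $|A_i|/2$. This contradicts the definition of $\lambda$. ∎

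For $V=n/2$ there are no ports, so any two balls of radius $R$ meet. This shows that $\rho^2\le B^5n/\lambda$.

Suppose that the current set $Z$ of the ladder has at most $J$ items, starting with $Z=[n]$ and $J=n$. If $J\le4B$, finish with a metric step of radius $\rho$ to a single item. Otherwise take $V=2Bn/J$ and make the following two steps.

*The metric step.* Replace each item of $Z$ that has a port within distance $R$ by one such port. From the other items of $Z$, keep a maximal subset $Y$ with pairwise distances greater than $2R$. Claim 6 gives $|Y|\le n/V=J/(2B)$. This step has radius $2R$ and cost at most $4JR^2\le B^6n/\lambda$.

*The free step.* For each chosen port $y$, fix a width $w$ and a set $\mathcal N(y)$ of exactly $w$ neighbors joined to $y$ by edges of probability at least $q_w$. Write $\mathcal N(S)=\bigcup_{y\in S}\mathcal N(y)$. We partition the ports of each width into *groups* by region growing, as in [AP90]:

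1. Pick a remaining port $c$ as a *center*, and set $U=\mathcal N(c)$.
2. Let $S$ be the set of remaining ports $y$ for which $\mathcal N(y)$ meets $U$.
3. If $|\mathcal N(S)|>B|U|$, set $U=\mathcal N(S)$ and return to 2. Otherwise make $S$ a group and remove it.

The set $U$ grows at most $t$ times. So every member of a group is joined to its center by a walk of at most $2t+2$ edges, each of probability at least $q_w$. The final sets $U$ of different groups are disjoint. Hence, for each width, there are at most $n/w$ groups, and
$$\sum_S|\mathcal N(S)|\le Bn .\tag{1}$$

Assign each chosen port to its center. The next set of the ladder consists of $Y$ and the centers. Its size is at most $J/(2B)+2n/(B^2V)\le J/B$, so we continue with $J/B$ in place of $J$. The resulting ladder has at most $t$ free steps and cost $B^{O(1)}n/\lambda$.

### D.2 Links

A *link* from an item $y$ to a set is a procedure that produces a random walk from $y$ into that set, with one fresh comparison on each edge. The walk has at most $2t+2$ edges and is chosen using the observed pairs alone.

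**Claim 7.** *Every group $S$ with center $c$ has layers $S=S_0\supseteq S_1\supseteq\dots\supseteq S_u=\{c\}$, with $u\le t+1$, and a link from each $y\in S_i\setminus S_{i+1}$ to $S_{i+1}$. Running every link of every group once takes $B^{O(1)}n/\lambda$ comparisons in expectation.*

*Proof.* Let the group have width $w$, and put $\nu=|\mathcal N(S)|\ge w$. If $|S_i|\le B^4\nu/w$, take $S_{i+1}=\{c\}$. Link each remaining port to $c$ along its fixed walk, waiting for the edges in turn. These links cost $O(t|S_i|/q_w)=O(tB^6\nu/\lambda)$ in total.

Otherwise put $g=|S_i|w/(B^2\nu)>B^2$. Call an item *popular* if it lies in $\mathcal N(y)$ for at least $g$ ports $y\in S_i$. At most $2\nu g/w=2|S_i|/B^2$ ports have fewer than $w/2$ popular items in $\mathcal N(y)$. Sample each member of $S_i$ with probability $1/(4B)$. By Chernoff bounds, some outcome has at most $|S_i|/(2B)$ members and retains at least $g/(8B)$ of the ports of each popular item.

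Let $S_{i+1}$ consist of this sample, the ports with fewer than $w/2$ popular items, and $c$. Then $|S_{i+1}|\le|S_i|/B$, so this case occurs at most $t$ times. The link from $y$ waits for a comparison of $y$ with a popular item of $\mathcal N(y)$. It then waits for a comparison of that item with a member of $S_{i+1}$. Its expected cost is at most
$$\frac2{wq_w}+\frac{8B}{gq_w}=\frac{2B^2}{\lambda}+\frac{8B^5\nu}{|S_i|\lambda}.$$
Sum over ports, layers, groups, widths and free steps, using (1). ∎

### D.3 Rejection Sampling

Call a run of a link a *win* if every item on the walk beats the next one. Call it a *loss* if every comparison goes the other way. The odds telescope, so for every endpoint $y'$,
$$\Pr[\text{win, ending at }y']\,\mathcal D(y')=\Pr[\text{loss, ending at }y']\,\mathcal D(y).\tag{2}$$

A *sweep* of a group visits its non-central members layer by layer, starting with $S_0\setminus S_1$. One member may hold a token. A visit to $y$ runs its link $k=\lceil3(1+\phi)^{2t+2}\ln n\rceil$ times.

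- If $y$ has no token, the visit passes when at least one run is a loss. Let $p_y>0$ be the probability of this event.
- If $y$ has the token, the visit fails unless the first run is a win. In that case it passes with probability $1/(1+L)$, where $L$ is the number of losses among the other runs. The token then moves to the endpoint of the first run.

By symmetry among the $k$ runs, $\Pr[\text{loss}]\cdot\mathbb E[1/(1+L)]=p_y/k$. So (2) gives
$$\sum_{y'}\Pr[\text{pass and move to }y']\,\mathcal D(y')=\frac{p_y}{k}\,\mathcal D(y).$$
Different visits use independent comparisons. By backward induction over the layers, a sweep whose token starts at $y$ therefore satisfies
$$\mathbb E\big[k^{\#\text{moves}}\,\mathbf 1\{\text{all visits pass}\}\big]=\frac{\mathcal D(y)}{\mathcal D(c)}\prod_{z\in S\setminus\{c\}}p_z .\tag{3}$$
A sweep without a token passes with probability $\prod_{z\in S\setminus\{c\}}p_z$.

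> **Algorithm 2 (General Schemes).** Repeat until an item is accepted:
> 1. Draw $x$ with probability proportional to $\omega(x)$, using Algorithm 1.
> 2. For each free edge between $x$ and the root, put a token on its lower endpoint, in the group that defined that edge.
> 3. Sweep every group. If all visits pass and the tokens made $\mu$ moves in total, accept $x$ with probability $k^{\mu-t(t+1)}$.

A path to the root has at most one edge from each free step. So there are at most $t$ tokens, they lie in different groups, and $\mu\le t(t+1)$. Let $p$ be the product of the numbers $p_z$ over all visits. By (3), a proposal $x$ is accepted with probability
$$p\,k^{-t(t+1)}\prod_{\text{free edges }(y,c)\text{ above }x}\frac{\mathcal D(y)}{\mathcal D(c)} .$$
The last product, multiplied by $\omega(x)$, equals $\mathcal D(x)/\mathcal D(\text{root})$. The output law is thus exactly $\mathcal D$, for every full-support target.

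Now let $\mathcal D$ be balanced. Each run is a loss with probability at least $(1+\phi)^{-(2t+2)}$, so $p_z\ge1-n^{-3}$. There are at most $tn$ visits, so $p\ge1/2$. Each ratio $\mathcal D(y)/\mathcal D(c)$ is at least $\phi^{-(2t+2)}$. A round therefore succeeds with probability at least
$$\exp\big(-O(t^3+t^2\log\log n)\big)=\exp\big(-O(\log^{3/4}n)\big).$$

By Proposition 9 and Claim 7, a round reads $kB^{O(1)}n/\lambda$ comparisons in expectation. Since $kB^{O(1)}=\exp(O(\log^{3/4}n))$, Wald's identity gives the stated bound. The sweeps store at most $t$ tokens and a constant number of counters and item names, so the total memory is $O(\log^2n)$ bits. ∎
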